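# Quantum Volume Estimation for Symmetric Convex Bodies with $\widetilde O(d^{3/2}/\varepsilon)$ Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^d$ be an origin-symmetric convex body, given with inner and outer radii of polynomial ratio. We show that $\widetilde O(d^{3/2}/\varepsilon)$ quantum queries to an exact membership oracle suffice to estimate its volume to relative error $\varepsilon$. For such bodies, this removes the $d^{5/2}$ term from Zhang's quantum bound $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$. The new bound is the square root of the best known classical upper bound. At constant accuracy, it is polynomially below the classical lower bound. The main step rounds the body using only polylogarithmically many samples: long directions are read off from the curvature of the norm, which we estimate by queries at exponentially small scales. We also prove a quantum lower bound of $\widetilde\Omega(\sqrt d/\varepsilon)$ for $\varepsilon$ between an inverse polynomial in $d$ and a small constant. All bounds count queries only.

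## 1 Introduction

A membership oracle for a convex body $K\subset\mathbb R^d$ reports whether a given point belongs to $K$. Suppose that we also know radii with $B(0,r)\subseteq K\subseteq B(0,R)$ and $R/r\le\operatorname{poly}(d)$. The volume problem asks for a number within a factor $1\pm\varepsilon$ of $\operatorname{vol}(K)$, with success probability $2/3$ and as few queries as possible.

Dyer, Frieze, and Kannan [DFK91] showed that polynomially many queries suffice. Current algorithms have two parts. *Rounding* finds coordinates in which $K$ contains a ball of constant radius and most of $K$ lies within distance $\widetilde O(\sqrt d)$ of its center. *Annealing* then compares $K$ with a known distribution through a sequence of intermediate ones. Classically, annealing takes $\widetilde O(d^3/\varepsilon^2)$ queries [CV18], and rounding was recently improved from $\widetilde O(d^{7/2})$ [JLLV26] to $\widetilde O(d^3)$ [LPST26]. Every randomized algorithm needs $\widetilde\Omega(d^2)$ queries, even for origin-symmetric parallelepipeds [RV08, Vem26].

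Quantum volume algorithms began with Chakrabarti et al. [CCHLW23] and were improved in [CH23, CAG26]. The best bound, due to Zhang [Zha26], is
$$\widetilde O\big(d^{5/2}+d^{3/2}/\varepsilon\big).$$
Its second term is the square root of the classical annealing cost. Its first term is the cost of rounding, and it keeps the total above the classical lower bound. That term arises because a covariance matrix is estimated from $d$ samples, each as expensive as the entire annealing process. This raises the following question.

> *Can a quantum algorithm round a convex body for the price of a few samples?*

### 1.1 Main results

We show that it can when $K=-K$. As in [Zha26], the oracle answers exactly at dyadic points of any finite precision. Our queries use $\widetilde O(\sqrt d)$ bits per coordinate, so the result does not cover oracles with inverse-polynomial tolerance. Throughout, $\widetilde O$ hides polylogarithmic factors in $d$ and $1/\varepsilon$.

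| | Reference | Membership queries |
|---|---|---|
| Classical algorithm | [CV18, LPST26] | $\widetilde O(d^3/\varepsilon^2)$ |
| Classical lower bound | [RV08, Vem26] | $\widetilde\Omega(d^2)$ |
| Quantum algorithm | [CAG26] | $\widetilde O(d^{7/2}+d^{7/4}/\varepsilon)$ |
| | [Zha26] | $\widetilde O(d^{5/2}+d^{3/2}/\varepsilon)$ |
| | **Theorem 1.1** (for $K=-K$) | $\widetilde O(d^{3/2}/\varepsilon)$ |
| Quantum lower bound | [Zha26] | $\Omega(d)$ |
| | **Theorem 1.3** | $\widetilde\Omega(\sqrt d/\varepsilon)$ |

*Table 1. All the lower bounds hold for origin-symmetric bodies.*

**The algorithm.**

**Theorem 1.1 (Main theorem).** *Let $K=-K$ be a convex body with $B(0,r)\subseteq K\subseteq B(0,R)$ and $R/r\le\operatorname{poly}(d)$, given by an exact quantum membership oracle. For $0<\varepsilon<1/2$, a quantum algorithm estimates $\operatorname{vol}(K)$ to relative error $\varepsilon$, with probability at least $2/3$, using $\widetilde O(d^{3/2}/\varepsilon)$ queries.*

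No smoothness is assumed. Together with [RV08, Vem26], the theorem gives an unconditional polynomial quantum advantage at constant accuracy. Its main ingredient is the following rounding result. Here and below, $g$ is a standard Gaussian vector.

**Theorem 1.2 (Rounding).** *Under the same assumptions, $\widetilde O(d^{3/2})$ quantum queries suffice to find, with probability $9/10$, a linear map $T$ such that*
$$\mathbb E\|g\|_{TK}\le2,\qquad \mathbb E_{x\sim\operatorname{Unif}(TK)}|x|^2=\widetilde O(d).$$

Symmetry is essential to our proof, through Facts 2.1 and 2.4. We do not obtain the same bound for nonsymmetric bodies, and we make no claim about gate complexity.

**The lower bound.** Earlier quantum lower bounds involve either $d$ [Zha26] or $1/\varepsilon$ [CCHLW23]. We prove one in which the two multiply. It is superlinear in $d$ once $\varepsilon$ is polynomially smaller than $d^{-1/2}$.

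**Theorem 1.3.** *There is a constant $\varepsilon_0>0$ such that, for $1/\operatorname{poly}(d)\le\varepsilon\le\varepsilon_0$, volume estimation requires $\Omega\big(\sqrt d/(\varepsilon\log^{3/2}d)\big)$ quantum queries. This holds for origin-symmetric bodies with $B(0,1)\subseteq K\subseteq B(0,\sqrt d)$.*

### 1.2 Technical overview

Write $f=\|\cdot\|_K$, and suppose that $\mathbb Ef(g)\le2$. Quantum annealing can sample a Gaussian reweighting of $e^{-df}$ with mean square norm $D^2$ in about $dD$ queries (Section 3). We can therefore afford polylogarithmically many samples from a distribution whose mean square norm exceeds $d$ by a polylogarithmic factor. We must use them to find and compress the directions responsible for the excess. There may be $\Omega(d)$ such directions.

**From samples to curvature.** Let $\phi$ be a smooth convex function that is $L$-Lipschitz in the norm $f$. We show that, at a sum of polylogarithmically many samples with covariance $\Sigma$,
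$$\mathbb E\operatorname{tr}(\Sigma\,\nabla^2\phi)\le12L+\operatorname{tr}\Sigma/100$$
(Lemma 6.1). Thus $\phi$ is nearly flat along most long directions. We take $\phi$ to be the Moreau envelope of a smoothed multiple of $f$. Its flat directions can be compressed with almost no increase in $\mathbb Ef(g)$ (Lemma 6.2). The samples only tell us where to evaluate a Hessian.

**Estimating a Hessian.** We then need the Hessian of a Gaussian smoothing of $f$ to accuracy about $1/d$. The direct estimator $\nabla f(c+g)g^\top$ takes $d^2$ gradients. We use $\widetilde O(d)$ locations, with $\widetilde O(\sqrt d)$ queries at each (Section 4).

The Hessians of successively finer smoothings form a martingale of positive semidefinite matrices. Across $\sqrt d$ scales, their normalized shape changes little at a typical scale. At that scale, nearby gradient differences lie close to a subspace of dimension $\sqrt d$, and the symmetry of the Hessian lets us remove the variance in this subspace. Reaching the scale takes $\widetilde O(\sqrt d)$ queries. After that, each nearby gradient costs only $O(\log d)$.

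**The lower bound.** We intersect a ball with about $d/\varepsilon$ random slabs, each removing an $\varepsilon$ fraction of the volume. A fixed point detects a new slab with probability $O(\varepsilon)$, and a deleted slab with probability $\widetilde O(\varepsilon/d)$. The adversary method gives the inverse geometric mean of these probabilities.

### 1.3 Related work

Section 3 combines known tools: the accelerated cooling schedule of [CV18] and the product estimator of [Zha26]. Rounding by repeatedly rescaling subspaces is due to [JLLV26]. There and in [LPST26], the subspaces come from empirical covariances, and the output is nearly isotropic, which is stronger than Theorem 1.2.

Lemma 6.1 is related to the comparisons between log-concave and Gaussian vectors in [EL14, BK25]. Its proof uses Gaussian localization and Stein kernels [Cha09]. The choice of a typical scale in Section 4 is inspired by quantitative differentiation [Dor85] and Alberti's rank-one theorem [Alb93]. Removing a learned low-rank part is the idea behind Hutch++ [MMMW21]. Section 5 combines variance-reduced gradient descent [JZ13] with quantum mean estimation, a pairing also used in [SZ23]. The bodies in Section 7 follow Nazarov's random construction [Naz03], and similar polytopes appear in [LPST26].

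**Roadmap.** Section 2 collects the tools, and Section 3 treats annealing in fixed coordinates. Sections 4 and 5 compute the Hessian of the Moreau envelope. Section 6 proves Theorems 1.1 and 1.2, and Section 7 proves Theorem 1.3.

## 2 Preliminaries

Constants $C,c>0$ may depend on the exponents in $\operatorname{poly}(d)$. We assume that $d$ is large, since for bounded $d$ Proposition 3.2 suffices. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $F_\sigma(x)=\mathbb EF(x+\sigma g)$.

Coordinates are *admissible* if $\mathbb Ef(g)\le2$. Every subgradient $a$ of $f$ satisfies $|\langle a,w\rangle|\le f(w)$. In admissible coordinates, it follows that
$$|\nabla f|\le3,\qquad \operatorname{tr}\nabla^2f_\sigma(x)=\sigma^{-1}\mathbb E\langle\nabla f(x+\sigma g),g\rangle\le2/\sigma. \tag{1}$$
We also use the standard inequality $\mathbb Ef(Ag)\le\|A\|\,\mathbb Ef(g)$.

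### 2.1 Convex geometry and concentration

Say that a law has *width* $s$ if its density is $e^{-|x|^2/2s^2}$ times a log-concave function.

**Fact 2.1** [CFM04]. *For a law of width $s$, $\mathbb E\nabla F=0$ implies $\operatorname{Var}F\le\frac{s^2}2\mathbb E|\nabla F|^2$.*

**Fact 2.2** [Caf00]. *A law of width $s$ is the image of the standard Gaussian under an $s$-Lipschitz map.*

**Fact 2.3** [Kla23]. *An isotropic log-concave law on $\mathbb R^d$ has Poincaré constant $O(\log d)$.*

**Fact 2.4** [Pis89, Chapter 2]. *For a norm $f$ on $\mathbb R^d$, a map $F:\mathbb R^d\to\mathbb R^d$, and $A=\mathbb E[F(g)g^\top]$, we have $\mathbb Ef(Ag)\le C\log d\,\big(\mathbb Ef(F(g))^2\big)^{1/2}$.*

For log-concave $X$, Borell's lemma gives $\Pr[|X|>t(\mathbb E|X|^2)^{1/2}]\le Ce^{-ct}$. It also shows that $\Pr[|X|>a]\le1/4$ implies $\mathbb E|X|^2\le Ca^2$.

We use two matrix inequalities [Tro15]. Each concerns the average $\widehat A$ of $m$ independent copies of $A$ and holds with probability $1-p$.

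- **Chernoff.** If $0\preceq A\preceq bI$ and $m\ge C(b/\lambda)\log(2d/p)$, then $\widehat A+\lambda I$ and $\mathbb EA+\lambda I$ agree within a factor $2$ in the Loewner order.
- **Bernstein.** If $\|A\|\le b$ and $\mathbb EA^\top A,\ \mathbb EAA^\top\preceq vI$, then $\|\widehat A-\mathbb EA\|\le C\sqrt{v\log(2d/p)/m}+Cb\log(2d/p)/m$.

### 2.2 The oracle model

We allow continuous registers. Only finitely many dyadic points are ever queried, so there are finitely many relevant oracles. The reachable states therefore span a finite-dimensional space.

Since $f(y)\le t$ exactly when $y/t\in K$, each query halves an interval known to contain $f(y)$. The cost of an evaluation is thus the logarithm of the ratio between its prior uncertainty and the required accuracy. The next lemma is the argument of [Jor05, CCLW20, AGGW20], stated at an arbitrary scale.

**Lemma 2.5 (Gradients).** *Let $\zeta$ be inverse polynomial in $d$, let $F$ be convex and $M$-Lipschitz on $B(x,d\rho)$, and let $y=x+\rho g$. Two coherent evaluations of $F$ on this ball, to accuracy $M\rho d^{-C}$, determine $\nabla F(y)$ to within $\zeta M$ with probability $1-\zeta$. The probability is over $g$ and the measurement.*

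*Proof.* Extend $F$ to an $M$-Lipschitz convex function on $\mathbb R^d$. The remainder $F(y+\xi)-F(y)-\langle\nabla F(y),\xi\rangle$ is nonnegative. Its expectation is at most $M|\xi|^2/\rho$, because $\nabla^2F_\rho\preceq(M/\rho)I$.

Apply the phase $\exp(2\pi iF(y+hj)/4Mh)$ to the uniform superposition over $j\in\{0,\dots,m-1\}^d$. Linearizing $F$ changes the resulting state by $O(dm^2h/\rho)$ in expected squared norm. For the linearized state, the Fourier transform returns each coordinate of the gradient to within $M/\sqrt m$, except with probability $O(m^{-1/2})$. Choose first $m$, and then $\rho/h$, to be large polynomials in $d$. ∎

## 3 Quantum annealing in admissible coordinates

For $0<s\le\infty$, define
$$Z(s)=\int e^{-df(x)-|x|^2/2s^2}dx,\qquad \pi_s\propto e^{-df(x)-|x|^2/2s^2},\qquad m(s)=\mathbb E_{\pi_s}|x|^2 .$$
Polar integration gives $Z(\infty)=d!\,d^{-d}\operatorname{vol}(K)$ and $m(\infty)\ge\mathbb E_{\operatorname{Unif}(K)}|x|^2$.

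**Lemma 3.1.** *We have $\mathbb E_{\pi_s}f\le1$, $m(s)\le ds^2$, and $\operatorname{Var}_{\pi_s}|x|^2\le2s^2m(s)$. The function $m(s)$ is nondecreasing, and $m(s)/s^2$ is nonincreasing.*

*Proof.* Integration by parts gives $d=d\,\mathbb Ef+m(s)/s^2$. The variance bound is Fact 2.1, since $\pi_s$ is even. Finally, $m'(s)=s^{-3}\operatorname{Var}|x|^2\in[0,2m(s)/s]$. ∎

**Proposition 3.2.** *Suppose that the coordinates are admissible, and let $1\le s,D\le\operatorname{poly}(d)$.*

1. *If $m(s)\le D^2$, we can sample $\pi_s$ to total variation error $d^{-10}$ with $\widetilde O(d(D+s))$ queries.*
2. *If $m(\infty)\le D^2$, we can estimate $\operatorname{vol}(K)$ to relative error $\varepsilon$, with probability $9/10$, using $\widetilde O(dD/\varepsilon)$ queries.*

*Proof.* Restrict all the laws to a centered ball of sufficiently large radius $\operatorname{poly}(d/\varepsilon)$. This changes them negligibly and preserves the variance bound. On this ball, $f$ can be evaluated to any inverse-polynomial accuracy with $\widetilde O(1)$ queries. Write $|\pi_s\rangle=\sqrt{\pi_s}$.

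*Reflections.* Put $s_0=1/(100d)$. For $s\ge s_0$, propose
$$y=\sqrt{1-s_0^2/s^2}\,x+s_0g,$$
and accept with probability $\min\{1,e^{-d(f(y)-f(x))}\}$ if $y$ is in the ball. This chain is reversible for $\pi_s$. Since $f(y)\le f(x)+s_0f(g)$, it rejects with probability at most $0.03$ from every point. Transition laws from points within distance $s_0$ are therefore at total variation distance at most $1/2$. Isoperimetry for laws of width $s$ and the conductance argument [LS93, CV18] give the lazy chain a spectral gap $\Omega(s_0^2/s^2)$.

Its discriminant has a block-encoding using $\widetilde O(1)$ queries, as in [Zha26, Lemma 5.1]. Here an accepted move is the orthogonal involution of $(x/s,g)$ whose first output is $y/s$. Singular value transformation [GSLW19] then reflects about $|\pi_s\rangle$ with $\widetilde O(ds)$ queries.

*The schedule.* Write $\beta=1/2s^2$. Starting from $s_0$, decrease $\beta$ by $c\min\{\beta,\sqrt\beta/D\}$ at each stage, stopping at the target. By Lemma 3.1, $\partial_\beta^2\log Z\le2D^2/\beta$ along the schedule and one step beyond it. For small $c$, the ratio
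$$X_i=e^{(\beta_i-\beta_{i+1})|x|^2}$$
therefore has relative variance at most $10^{-4}$ under $\pi_{s_i}$.

Consecutive states have constant overlap, and so do $|\pi_{s_0}\rangle$ and the Gaussian state of width $s_0$. Each conversion uses $\widetilde O(1)$ reflections [YLC14]. A dyadic range of widths near $t$ contains $O(1+D/t)$ stages, so it costs $\widetilde O(d(t+D))$ queries. This proves part 1.

*The product.* For part 2, end at $s_*=CD\log(2/\varepsilon)$, and put $\mu_i=\mathbb E_{\pi_{s_i}}X_i$. By Borell's lemma, $Z(\infty)$ equals, up to relative error $\varepsilon/10$,
$$(2\pi s_0^2)^{d/2}\;\mathbb E\big[e^{-df(s_0g)}\big]\cdot\prod_i\mu_i\cdot e^{1/2}\;\mathbb E_{\pi_{s_*}}\Big[e^{(|x|^2/s_*^2-1)/2}\,\mathbf 1_{|x|\le s_*}\Big].$$
The two displayed expectations are at least $1/4$, and their integrands lie in $[0,1]$.

We use the following result [Zha26, Lemmas 4.1 and 4.2]. For $[0,1]$-valued observables with means $p_j\ge1/32$, a signed sum of the $\log p_j$ can be estimated to error $\varepsilon/10$, with probability $49/50$, using $\widetilde O(1/\varepsilon)$ reflections per term. The terms are accumulated one at a time in a shared register. Each uses controlled evolutions for which the supplied state, after a reversible marking of an ancilla, is an eigenvector. That state is therefore left intact, and one copy can be carried through the whole schedule. The same evolutions estimate any one mean to accuracy $0.01$ with $\widetilde O(1)$ reflections, again leaving the state intact.

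For any $a>0$, the bridge identity gives $\mu_i=a\,p^+/p^-$, where
$$p^+=\mathbb E_{\pi_{s_i}}\frac{X_i}{a+X_i},\qquad p^-=\mathbb E_{\pi_{s_{i+1}}}\frac a{a+X_i}.$$
Since $|p^+-\mu_i/(a+\mu_i)|\le0.01$, bisection on $\log a$ finds $a\in[\mu_i/2,2\mu_i]$ with $\widetilde O(1)$ reflections. Then $p^\pm\ge1/32$. The total cost is $\widetilde O(1/\varepsilon)$ times that of part 1. All implementation errors can be made inverse polynomial at logarithmic cost, and they add along the circuit. ∎

## 4 Estimating the Hessian of a smoothed norm

**Theorem 4.1.** *Suppose that the coordinates are admissible. Let $|z|\le\operatorname{poly}(d)$, $\delta\ge1/\operatorname{polylog}(d)$, and $\bar H=\nabla^2f_1(z)$. With $\widetilde O(d^{3/2})$ queries and probability $1-1/d$, we can find a symmetric $\widehat H$ such that*
$$\pm(\widehat H-\bar H)\preceq\delta\,(\bar H+I/d).$$

Fix $n=\lceil\sqrt d\rceil$, $\ell=\lceil\log^2d\rceil$, and a power of two $N\in[d^{40},2d^{40}]$. Define the scales
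$$\tau_k=\frac{N^{-k}}{\ell\sqrt d},\qquad\rho_k=\tau_k/\ell,$$
and let $\gamma_k$ be the density of $\mathcal N(z,(1-\rho_k^2)I)$. Write
$$\mathsf D(x,\xi)=f(x+\xi)+f(x-\xi)-2f(x)\ge0 .$$

A *location* is a tuple $\omega=(k,x,v_1,\dots,v_\ell)$. Under the reference law $\mathbb Q$, the index $k$ is uniform in $\{1,\dots,n\}$, $x\sim\gamma_k$, and the $v_j$ are independent standard Gaussians. Abbreviate $\tau=\tau_k$ and $\rho=\rho_k$, and set
$$q=\tau^{-2}\sum_{j=1}^\ell\mathsf D(x,\tau v_j),\qquad H^x=\nabla^2f_\rho(x).$$
Then $\mathbb E_{\mathbb Q}H^x=\bar H$. Moreover, (1) gives $\mathbb E_{\mathbb Q}\,q\le3\ell$ and $\mathbb E_{x\sim\gamma_k}\mathsf D(x,\xi)\le3|\xi|^2$.

### 4.1 Sampling locations by curvature

**Lemma 4.2.** *Let $p_0=\tau_0/2\ell^2$. There is a trial that returns either nothing or a location, whose sub-probability law is within $d^{-8}$ of $p_0\,q\,d\mathbb Q$ in total variation. The trial begins with a test that costs $\widetilde O(1)$ queries and passes with probability at most $d^{-1/2}$. The rest runs only if the test passes, and costs $\widetilde O(\sqrt d)$ queries.*

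*Proof.* Draw $k$, $x_0\sim\gamma_k$, and a Gaussian $v$. The test passes with probability $\mathsf D(x_0,\tau_0v)/(\tau_0\ell)$, whose mean is at most $3\tau_0/\ell$. Next use the identity
$$\mathsf D(x,2\xi)=\mathsf D(x-\xi,\xi)+2\mathsf D(x,\xi)+\mathsf D(x+\xi,\xi).$$
Choose one of the three terms with probability proportional to its value. Repeat until the step has decreased from $\tau_0v$ to $\tau v$, and let $x=x_0+tv$ be the final center. Iterating the identity gives
$$\tau_0^{-2}\mathsf D(x_0,\tau_0v)=\sum_tw(t)\,\tau^{-2}\mathsf D(x_0+tv,\tau v),\tag{2}$$
where $w$ is a probability distribution on $[-\tau_0,\tau_0]$ depending only on $k$.

Keep $x$ with probability $\gamma_k(x)/2\gamma_k(x_0)$. The retained pair $(x,v)$ has density $(\tau_0/2\ell)\,\tau^{-2}\mathsf D(x,\tau v)$ with respect to its reference law. Place $v$ at a random position among $\ell-1$ fresh Gaussians. This gives density $p_0q$.

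Both acceptance probabilities are at most one unless $f(v)>\ell/2$ or $|\langle v,x_0-z\rangle|>\ell\sqrt d/3$. We reject in those cases. By (2), the lost mass is at most the expectation of $2\tau_0^{-1}f(v)e^{2\tau_0|\langle v,x_0-z\rangle|}$ on that event, which is superpolynomially small.

It remains to implement the descent. Ignore a starting second difference below $d^{-10}$, and ignore any term whose share is below $d^{-10}$. Maintain the three current values of $f$ to within $d^{-30}$ times their second difference. By convexity, the values at the two new midpoints differ from the linear interpolation by at most that second difference. Each level therefore costs $O(\log d)$ queries, and there are $O(n\log d)$ levels. ∎

Fix a subgradient $p\in\partial f(x)$, and define
$$\Lambda=1+\rho^{-1}\sup_{B(x,d\rho)}|\nabla f-p|,\qquad \mathcal C=\{w:\mathsf D(x,\tau w)\le\tau^2q\}.$$
The set $\mathcal C$ is convex and symmetric. Call $\omega$ *good* if

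1. $\Pr[g\in\mathcal C]\ge1/2$, and
2. $\Lambda\le d^{10}q$.

We study the rescaled function
$$F(y)=\frac{f(x+\rho y)-f(x)-\rho\langle p,y\rangle}{\rho^2q}.$$
Condition 1 implies that $\|\cdot\|_{\mathcal C}$ is $C$-Lipschitz, so $\Pr[\|g\|_{\mathcal C}>t]\le2e^{-ct^2}$. Also $0\le F\le\ell^2$ on $\ell\mathcal C$. Convexity then gives
$$\langle\nabla F(y),w\rangle\le2\ell\,\|w\|_{\mathcal C}\qquad\text{whenever }\|y\|_{\mathcal C}\le\ell/2.\tag{3}$$
Outside this set we use two crude bounds: $|\nabla F|\le\Lambda/q$ on $B(0,d)$, and $|\nabla F|\le6/(\rho q)\le e^d/q$ everywhere. Consequently, if $\|y\|_{\mathcal C}\le\ell/4$, $|y|\le d/2$, and $0<\sigma\le1$, then
$$\sigma\operatorname{tr}\nabla^2F_\sigma(y)=\mathbb E\langle\nabla F(y+\sigma g),g\rangle\le C\ell+d^{-10}\Lambda/q.\tag{4}$$

**Lemma 4.3.** $\mathbb E_{\mathbb Q}\big[(q+\operatorname{tr}H^x)\mathbf 1_{\omega\text{ is not good}}\big]\le d^{-6}$.

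*Proof.* If condition 1 fails, then $q$ is below the smallest median of $\tau^{-2}\mathsf D(x,\tau g)$, and hence so are all its $\ell$ summands. Given $(k,x)$, this has probability at most $2^{-\ell}$. The median is at most twice the mean, so the contribution is $O(2^{-\ell})$.

If only condition 2 fails, then (4) gives $q+\operatorname{tr}H^x\le C\ell d^{-10}\Lambda$. Put $a=d\rho$. The convex hull of the points $\pm2a\sqrt d\,e_i$ contains $B(0,2a)$, so
$$\sup_{B(x,a)}|\nabla f-p|\le a^{-1}\sum_{i=1}^d\mathsf D(x,2a\sqrt d\,e_i).$$
Thus $\mathbb E_{\mathbb Q}\Lambda\le13d^3$, which finishes the proof. ∎

### 4.2 Gradient differences at a typical scale

Fix a good location. We first explain why nearby gradients are cheap. Compute $q$ and $f(x)$ to accuracy $\rho^2d^{-C}$, using $\widetilde O(n)$ queries. Put $M=d^{10}\rho q\ge\rho$, so that $|\nabla f-p|\le M$ on $B(x,d\rho)$.

Suppose that we know $p'$ with $|p'-p|\le M'$. The function $f-\langle p',\cdot\rangle$ is $(M+M')$-Lipschitz on this ball, and its value at $x$ is known. Lemma 2.5 therefore applies to it at a cost of $O(\log d)$ queries. It yields a new $p'$ with error at most $M+d^{-40}(M+M')$. Starting from $p'=0$, we reach $M'\le2M$ after $O(\log(1/\rho))=\widetilde O(n)$ repetitions.

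From then on, for a fresh Gaussian $v$, another $O(\log d)$ queries compute
$$u=\tfrac12\big(\nabla F(v)-\nabla F(-v)\big)$$
to accuracy $d^{-20}$, except with probability $d^{-20}$. We let $u$ denote the computed vector, and replace it by zero if $|u|>C\ell$. By (3), this replacement has superpolynomially small probability when the computation succeeds.

To analyze $u$, let $B_t$ be a Brownian motion, and define
$$H_t=\nabla^2F_{\sqrt{1-t}}(B_t),\qquad T_t=\operatorname{tr}H_t,\qquad P_t=H_t/T_t\qquad(0\le t<1).$$
Then $H_t$ is a positive semidefinite martingale with $H_0=H^x/q$. Hence
$$\mathbb E\big[T_t\|P_t-P_0\|_F^2\big]=\mathbb E\big[T_t\|P_t\|_F^2\big]-T_0\|P_0\|_F^2.\tag{5}$$
This quantity increases with $t$, because $H\mapsto\|H\|_F^2/\operatorname{tr}H$ is convex. Let $\nu(\omega)$ be its value at $t_1=1-N^{-2}$.

Time $t_1$ corresponds to the next scale $\rho_{k+1}$. Put
$$b_k=\mathbb E_{x\sim\gamma_k}\frac{\|\nabla^2f_{\rho_k}(x)\|_F^2}{\operatorname{tr}\nabla^2f_{\rho_k}(x)}\in[0,2].$$
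The product $q\nu$ is defined at every location, and (5) telescopes:
$$\mathbb E_{\mathbb Q}[q\nu]=\frac1n\sum_{k=1}^n(b_{k+1}-b_k)\le\frac2n.\tag{6}$$

**Lemma 4.4.** *At a good location,*
$$\|\mathbb E\,uv^\top-H_0\|\le d^{-10},\qquad \mathbb E\,uu^\top\preceq C\ell H_0+d^{-10}I.$$
*Moreover, on an extended probability space, $u=P_0w+e$, where every coordinate of $w$ in an eigenbasis of $P_0$ has absolute value at most $C\ell^2$, and $\mathbb E|e|^2\le C\ell\nu+d^{-10}$.*

*Proof.* The first claim is Gaussian integration by parts. For the others, realize $v=B_1$, so that
$$\nabla F(v)-\mathbb E\nabla F(v)=\int_0^1H_t\,dB_t.$$
Let $\varsigma$ be the first time that $\|B_t\|_{\mathcal C}=\ell/4$ or $|B_t|=d/2$, capped at $t_1$. By Lévy's inequality, $\Pr[\varsigma<t_1]$ is superpolynomially small. By (4),
$$T_t\le C\ell(1-t)^{-1/2}\qquad(t\le\varsigma).\tag{7}$$

The integral over $[t_1,1]$ has expected norm at most
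$$\mathbb E\big|\nabla F(B_{t_1}+g/N)-\nabla F(B_{t_1}+g'/N)\big|\le\frac{\pi T_0}{2N}.$$
To see the inequality, differentiate along $g\cos\alpha+g'\sin\alpha$, whose velocity is a Gaussian independent of its position. Then use $\|H\|_F\le\operatorname{tr}H$. This applies to smooth $F$, and hence to our $F$ by approximation. Outside an event of probability $d^{-18}$, we may therefore replace the full integral by $\xi=\int_0^\varsigma H_t\,dB_t$, with error at most $d^{-20}$.

Using $H_t^2\preceq T_tH_t$ and (7), we get $\mathbb E\xi\xi^\top\preceq2C\ell H_0$. Next write $\xi=P_0w+e$, where
$$w=\int_0^\varsigma T_t\,dB_t,\qquad e=\int_0^\varsigma T_t(P_t-P_0)\,dB_t.$$
By (7) and the monotonicity of (5),
$$\mathbb E|e|^2\le C\ell\int_0^{t_1}(1-t)^{-1/2}\,\mathbb E\big[T_t\|P_t-P_0\|_F^2\big]dt\le2C\ell\nu.$$
For every stopping time $\varsigma'\le\varsigma$, two applications of (7) give
$$\mathbb E\Big[\int_{\varsigma'}^\varsigma T_t^2\,dt\;\Big|\;\mathcal F_{\varsigma'}\Big]\le2C\ell\sqrt{1-\varsigma'}\;T_{\varsigma'}\le2C^2\ell^2.$$
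Applying Markov's inequality $\ell$ times in succession shows that $\int_0^\varsigma T_t^2dt=O(\ell^3)$, except with probability $2^{-\ell}$. This integral is the quadratic variation of each coordinate of $w$. The exponential martingale inequality thus bounds all the coordinates by $O(\ell^2)$, except with superpolynomially small probability.

Apply the same argument to $-B_t$, and take half the difference. On the exceptional events, put $w=0$ and $e=u$, and use $|u|\le C\ell$. ∎

### 4.3 Removing the low-rank part

**Lemma 4.5.** *Let $P\succeq0$ have trace one, and let $u_j=Pw_j+e_j$ for $j\le n$. Suppose that $|u_j|\le b$, and that the coordinates of $w_j$ in an eigenbasis of $P$ are at most $b$ in absolute value. Then*
$$\sum_{j=1}^n\operatorname{dist}\big(u_j,\operatorname{span}(u_1,\dots,u_{j-1})\big)^2\le C\log^2n\,\Big(b^2+\sum_j|e_j|^2\Big).$$

*Proof.* Take $b=1$, and let $a_1\ge\dots\ge a_n$ be the squared distances in sorted order. The Gram matrix $G$ of the vectors attaining $a_1,\dots,a_m$ satisfies $\det G\ge a_m^m$.

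Put $i=\lfloor m/(2\log_2n)\rfloor$. After the top $i$ eigenvectors of $P$ are projected out, $Pw_j$ has squared norm at most $1/(i+1)$. The smallest $m-i$ eigenvalues of $G$ therefore sum to at most
$$S=4\log_2n+2\sum_j|e_j|^2.$$
The other eigenvalues are at most $m$. By the inequality of arithmetic and geometric means,
$$a_m^m\le m^i(2S/m)^{m-i}\le m^{2i}(2S/m)^m\le(4S/m)^m.$$
Now sum $a_m\le4S/m$ over $m$. ∎

At a location returned by Lemma 4.2, draw $n$ pilot copies of $u$, and let $Q$ project onto their span. Then draw $n$ fresh pairs $(u_j,v_j)$, and form
$$Y=\frac1n\sum_{j=1}^n\Big((I-Q)u_jv_j^\top+Qv_ju_j^\top\Big).\tag{8}$$
Set $Y=0$ if no location is returned, or if $\|Y\|$ exceeds a sufficiently large polylogarithmic threshold. We cap the queries at each location at $\widetilde O(n)$.

**Lemma 4.6.** $\|\mathbb EY-p_0\bar H\|\le d^{-3}$ *and* $\mathbb E\,Y^\top Y\preceq\widetilde O(p_0)\,(\bar H+I/d)$.

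*Proof.* Condition on a good location and on the success of its initial gradient computations. First ignore the threshold. Since $H_0$ is symmetric, the mean of (8) is
$$(I-Q)H_0+QH_0^\top+O(d^{-10})=H_0+O(d^{-10})$$
for every $Q$. The expected squared distance of a fresh $u$ from the span of $j$ pilots decreases with $j$. Lemmas 4.4 and 4.5 therefore give
$$\mathbb E|(I-Q)u|^2=\widetilde O(1/n+\nu).$$

For a fixed unit vector $\theta$, we have $\langle v,\theta\rangle^2\le\ell$ and $|Qv|^2\le2n$, except with superpolynomially small probability. Given $Q$, the summands of (8) are independent. Hence
$$\begin{aligned}
\mathbb E[Y^\top Y\mid\omega]&\preceq2H_0^2+\frac{2\ell}n\,\mathbb E|(I-Q)u|^2\,I+4\,\mathbb Euu^\top+d^{-5}I\\
&\preceq\widetilde O(1)\Big(H_0+\Big(\frac1{n^2}+\frac\nu n\Big)I\Big),
\end{aligned}$$
where we used $T_0\le C\ell$.

We next check that the threshold is exceeded with probability at most $d^{-10}$. Matrix Chernoff for the pilots gives $\|\mathbb E_u(I-Q)uu^\top(I-Q)\|=\widetilde O(1/n)$. Let $U$ and $V$ have the fresh vectors $u_j$ and $v_j$ as columns. A second application gives $\|(I-Q)U\|=\widetilde O(1)$. We also have $\|U\|\le C\ell\sqrt n$ and, with high probability, $\|V\|\le3n$ and $\|QV\|\le3\sqrt n$. Thus $\|Y\|=\widetilde O(1)$. By Cauchy–Schwarz, the threshold changes the conditional mean by at most $d^{-4}$.

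Finally, integrate against $p_0\,q\,d\mathbb Q$. Use $qH_0=H^x$, $\mathbb E_{\mathbb Q}q\le3\ell$, (6), and $n^2\ge d$. Lemmas 4.2 and 4.3 bound the contributions of sampling errors and of locations that are not good. ∎

### 4.4 Averaging with one variance bound

Matrix Bernstein also requires a bound on $\mathbb EYY^\top$. Symmetry of the target makes that bound unnecessary.

**Lemma 4.7.** *Let $\|Y\|\le1$ and $0<\lambda,\delta<1$. Suppose that $H$ is symmetric and $\|\mathbb EY-H\|\le c\delta\lambda/\log d$. From $\widetilde O(\lambda^{-1}\delta^{-2})$ copies of $Y$, with probability $1-d^{-2}$, we can find a symmetric $\widehat H$ such that*
$$\pm(\widehat H-H)\preceq\delta\,(\mathbb EY^\top Y+\lambda I).$$

*Proof.* By matrix Chernoff, find $S$ within a factor $2$ of $\mathbb EY^\top Y+\lambda I$. Replace $Y$ and $H$ by $S^{-1/2}YS^{-1/2}$ and $S^{-1/2}HS^{-1/2}$. With $b=2/\lambda$, we now have $\|Y\|\le b$ and $\mathbb EY^\top Y\preceq2bI$. It suffices to achieve operator-norm error $\delta/2$.

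We estimate $\Pi H\Pi$ recursively, starting with the projection $\Pi=I$. If $\Pi$ has rank $k$, then
$$V=\mathbb E[\Pi Y\Pi Y^\top\Pi]$$
has trace at most $2bk$. With $\widetilde O(b)$ samples, approximate $V+b\Pi$ within a factor $2$. Let $\Pi'$ project onto the top $\lfloor k/2\rfloor$ eigenvectors of the approximation. The compression of $V$ to the range of $\Pi-\Pi'$ has norm at most $24b$.

Both variance parameters of $(\Pi-\Pi')Y\Pi$ are therefore $O(b)$. By matrix Bernstein, $\widetilde O(b/\delta^2)$ fresh samples estimate $(\Pi-\Pi')H\Pi$ to error $C c\,\delta/\log d$. Transposition gives the block $\Pi'H(\Pi-\Pi')$, and only $\Pi'H\Pi'$ remains. The recursion has $O(\log d)$ levels. Add the blocks and symmetrize. ∎

*Proof of Theorem 4.1.* Divide the matrix in Lemma 4.6 by its threshold, and apply Lemma 4.7 with $\lambda=p_0/d=\widetilde\Theta(d^{-3/2})$ and accuracy $\delta/\operatorname{polylog}(d)$. This takes $\widetilde O(d^{3/2})$ trials. With high probability, $\widetilde O(d)$ of them pass the initial test, and each of those costs $\widetilde O(\sqrt d)$ queries. ∎

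## 5 The Hessian of the Moreau envelope

In admissible coordinates, fix $L$ with $d\le L=\widetilde O(d)$. Define
$$\psi=Lf_1,\qquad\phi(y)=\min_z\Big\{\psi(z)+\tfrac12|z-y|^2\Big\},$$
and let $z(y)$ be the minimizer. Differentiating $z+\nabla\psi(z)=y$ gives
$$J(y):=\nabla z(y)=\big(I+\nabla^2\psi(z(y))\big)^{-1},\qquad\nabla\phi(y)=\nabla\psi(z(y)),\qquad\nabla^2\phi=I-J.\tag{9}$$

**Proposition 5.1.** *For $|y|\le\operatorname{poly}(d)$ and $\delta\ge1/\operatorname{polylog}(d)$, we can estimate $J(y)$ to operator-norm error $\delta$, with probability $1-\delta$, using $\widetilde O(d^{3/2})$ queries.*

*Proof.* We locate $z_*=z(y)$ and then apply Theorem 4.1.

*A variance bound.* Let $G(z)=L\nabla f(z+g)$, and put
$$\mathcal E(z)=\langle\nabla\psi(z)-\nabla\psi(z_*),z-z_*\rangle+|z-z_*|^2.$$
Every $H\succeq0$ satisfies $|H\xi|\le(\operatorname{tr}H)^{1/2}(\xi^\top H\xi)^{1/2}$. Integrate this along the segment from $z_*$ to $z$, first for a smoothing of $f$. Cauchy–Schwarz and (1) give $\mathbb E|G(z)-G(z_*)|\le\sqrt{2L\mathcal E(z)}$. Since $|G|\le3L$,
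$$\mathbb E|G(z)-G(z_*)|^2\le9L^{3/2}\sqrt{\mathcal E(z)}.\tag{10}$$

*One epoch.* Fix $\eta=1/\operatorname{polylog}(d)$ and a starting point $z_0$. Quantum multivariate mean estimation [CHJ22] finds the mean of a vector bounded by $3L$, to Euclidean error $\eta$, with $\widetilde O(\sqrt d\,L/\eta)$ coherent samples. Use it to obtain $a$ with $|a-\nabla\psi(z_0)|\le\eta$. With $h=\eta/(36L^{3/2})$, iterate
$$z_{t+1}=z_t-h\big(G(z_t)-G(z_0)+a+z_t-y\big),$$
using one fresh $g$ per step.

Write $\mathcal E_t=\mathcal E(z_t)$. The conditional mean of the bracket has inner product at least $\mathcal E_t-\eta\sqrt{\mathcal E_t}$ with $z_t-z_*$. The bracket is a sum of four terms: $G(z_t)-G(z_*)$, the centered version of $G(z_*)-G(z_0)$, the error in $a$, and $z_t-z_*$. By (10), its second moment is at most
$$36L^{3/2}\big(\sqrt{\mathcal E_t}+\sqrt{\mathcal E_0}\big)+4\eta^2+4\mathcal E_t.$$
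It follows that
$$\mathbb E\big[|z_{t+1}-z_*|^2\mid z_t\big]\le|z_t-z_*|^2-h\mathcal E_t+h\mathcal E_0/4+Ch\eta^2.$$
A uniformly random iterate among the first $\lceil4/h\rceil$ therefore satisfies $\mathbb E\mathcal E\le\mathcal E_0/2+C\eta^2$.

Starting at $y$, where $\mathcal E\le27L^2$, we reach $\mathbb E\mathcal E=O(\eta^2)$ in $O(\log d)$ epochs. The output $\hat z$ satisfies $|\hat z-z_*|\le\sqrt\eta$ with probability $1-O(\eta)$. Lemma 2.5 supplies the gradients with arbitrarily small inverse-polynomial error. The total cost is $\widetilde O(d^{3/2})$.

*Stability.* For a unit vector $\theta$, let $\chi(z)=1+\theta^\top\nabla^2\psi(z)\theta$. By (1), $\chi(z)=\mathbb E\,b(z+g/\sqrt2)$ for a function $b$ with values in $[1,1+3L]$. For every unit vector $e$ and every $t>0$,
$$|\partial_e\chi|\le\sqrt2\,\mathbb E\big[b\,|\langle g,e\rangle|\big]\le\sqrt2\big(t\chi+(1+3L)e^{-t^2/2}\big).$$
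Thus $\log\chi$ is $O(\sqrt{\log d})$-Lipschitz. For small enough $\eta$, the matrices $I+\nabla^2\psi$ at $\hat z$ and at $z_*$ agree within a factor $1\pm\delta/10$. Theorem 4.1, with accuracy $\delta d/10L$, estimates the former within the same factor. Inverting the estimate proves the claim. ∎

## 6 Rounding from few samples

### 6.1 Long directions are flat

Let $\Sigma$ be the covariance of $\pi_s$, so that $\operatorname{tr}\Sigma=m(s)$. Let $W$ be the sum of $n_0=\lceil C\log^3d\rceil$ independent samples from $\pi_s$. For a polylogarithmic $\lambda\ge1$, put
$$L=\lambda^2d,\qquad\bar J=\mathbb E\,J(W+\lambda g).$$

**Lemma 6.1.** $\operatorname{tr}\big(\Sigma(I-\bar J)\big)\le12L+\operatorname{tr}\Sigma/100$.

*Proof.* Let $X$ be $\Sigma^{-1/2}$ times a sample. By Fact 2.3, its Poincaré constant is at most $h=C\log d$. Put $X'=X+\sqrt h\,g'$ and $\Gamma=\operatorname{Cov}(X\mid X')$. The conditional law has width $\sqrt h$, so $\Gamma\preceq hI$.

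For a unit vector $\theta$, the gradient of $\mathbb E[\langle\theta,X\rangle\mid X']$ is $\Gamma\theta/h$. Since $X'$ has Poincaré constant at most $2h$, the law of total variance gives
$$1\le\mathbb E\,\theta^\top\Gamma\theta+\frac2h\,\mathbb E|\Gamma\theta|^2\le3\,\mathbb E\,\theta^\top\Gamma\theta.$$

Given $X'$, Fact 2.2 writes $X=\Phi(G)$ for a Gaussian $G$ and a $\sqrt h$-Lipschitz map $\Phi$. Let $G'$ be a standard Gaussian whose correlation with $G$ is drawn uniformly from $[0,1]$. Set $\mathsf S=\nabla\Phi(G)\nabla\Phi(G')^\top$. The Gaussian covariance identity states that
$$\operatorname{Cov}(a(G),b(G))=\mathbb E\langle\nabla a(G),\nabla b(G')\rangle.$$
It gives $\mathbb E\mathsf S=\mathbb E\Gamma\succeq I/3$. For any $\chi$ with bounded continuous Hessian, it also gives
$$\mathbb E\operatorname{tr}\big(\nabla^2\chi(X)\,\mathsf S\big)=\mathbb E\big\langle X-\mathbb E[X\mid X'],\nabla\chi(X)\big\rangle.$$

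Apply this to each summand of $W$, with the other summands fixed. Write $H=\Sigma^{1/2}\nabla^2\phi(W+\lambda g)\Sigma^{1/2}$, so that $0\preceq H\preceq\Sigma$. By (9), $\langle\nabla\phi,w\rangle\le Lf(w)$. Since $\mathbb E_{\pi_s}f\le1$, we obtain
$$\mathbb E\operatorname{tr}\Big(H\cdot\frac1{n_0}\sum_{i=1}^{n_0}\mathsf S_i\Big)\le2L.$$
The $\mathsf S_i$ are independent and have norm at most $h$. By matrix Bernstein, the symmetric part of their average is at least $I/6$, except with probability $1/d$. It is always at least $-hI$. Hence
$$\tfrac16\,\mathbb E\operatorname{tr}H\le2L+(h+1)\operatorname{tr}\Sigma/d.\qquad∎$$

**Lemma 6.2.** $\mathbb Ef(\bar Jg)\le Cn_0\log d/\lambda$.

*Proof.* Fix $W$, and put $F(g)=z(W+\lambda g)$. Compare the minimizer with $W$, and use $f\le f_1\le f+2$. This gives
$$f(F(g))\le f(W)+2+|g|^2/2d.$$
Also $\mathbb E[F(g)g^\top]=\lambda\,\mathbb E_gJ(W+\lambda g)$. Apply Fact 2.4, and then average over $W$ using convexity and $\mathbb Ef(W)\le n_0$. ∎

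### 6.2 The algorithm

Let $k_*=\lceil C\log^3d\rceil$, $\delta=1/(100k_*)$, and $\lambda=C'k_*n_0\log d$, with $C'$ sufficiently large.

**Algorithm 1 (Rounding).** Rescale so that $B(0,\sqrt d)\subseteq K$. Repeat the following steps at most $k_*$ times.

1. For $s=1,2,4,\dots$, estimate $m(s)$ within a factor $2$. At the first estimate exceeding $80L$, go to step 2. If instead some $s\ge\sqrt L\log d$ gives an estimate of at most $80L$, return the current coordinates.
2. Average the estimates of Proposition 5.1 over $O(\delta^{-2}\log d)$ independent points $W+\lambda g$. This gives $\widehat J$ with $0\preceq\widehat J\preceq I$ and $\|\widehat J-\bar J\|\le\delta$, after clipping eigenvalues if necessary.
3. Replace $K$ by $(I+\widehat J)^{-1}K$.

*Proof of Theorem 1.2.* There are polylogarithmically many estimates. We choose their failure probabilities to sum to at most $1/10$, and assume that all of them succeed.

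*Admissibility.* Initially $\mathbb Ef(g)\le1$. By Lemma 6.2, one round increases it by at most
$$\mathbb Ef(\widehat Jg)\le Cn_0\log d/\lambda+2\delta\le1/k_*.$$
The coordinates therefore stay admissible.

*Cost.* We have $m(1)\le d$. If step 1 continues past $s$, then $m(s)\le160L$, so Lemma 3.1 gives $m(2s)\le640L$. Every requested sample thus costs $\widetilde O(d^{3/2})$ queries by Proposition 3.2. By Borell's lemma, a median of means of $O(\log d)$ samples estimates $m(s)$. Together with Proposition 5.1, this bounds the cost of a round by $\widetilde O(d^{3/2})$.

*The potential.* Define
$$\Delta(s)=-\log\mathbb E_{\pi_\infty}e^{-|x|^2/2s^2}=\int_s^\infty\frac{m(t)}{t^3}\,dt.$$
The law $\pi_\infty$ transforms with $K$, and step 3 is a contraction. Hence no $\Delta(s)$ ever increases, and $m(\infty)\le\operatorname{poly}(d)$ throughout. For $t\ge s$, Lemma 3.1 bounds $m(t)/t^2$ by both $m(s)/s^2$ and $m(\infty)/t^2$. Therefore
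$$\Delta(s)\le C\log d\cdot\max\{m(s),1\}/s^2.\tag{11}$$

*Progress.* Suppose that a round selects $s$, so that $\operatorname{tr}\Sigma=m(s)\ge40L$. Put $A=I+\widehat J$. On $[0,1]$ we have $(1+t)^{-2}\le\frac14+\frac34(1-t)$. Lemma 6.1 gives
$$\operatorname{tr}(A^{-2}\Sigma)\le\big(\tfrac14+\delta+\tfrac1{100}\big)\operatorname{tr}\Sigma+9L\le m(s)/2.$$
By Jensen's inequality, the decrease in $\Delta(s)$ is
$$\log\mathbb E_{\pi_s}\exp\frac{|x|^2-|A^{-1}x|^2}{2s^2}\ge\frac{m(s)}{4s^2}.$$
By (11), this is a fraction $\Omega(1/\log d)$ of $\Delta(s)$. It is also at least $1/d$. Since $\Delta(s)$ starts at $\operatorname{poly}(d)$ and remains nonnegative, each $s$ is selected $O(\log^2d)$ times. There are $O(\log d)$ scales, so the algorithm returns within $k_*$ rounds.

*The output.* At termination, $m(s)\le160L$ and $\sqrt L\log d\le s<2\sqrt L\log d$. By (11), $\Delta(s)\le1/10$. Markov's inequality for $1-e^{-|x|^2/2s^2}$ then gives $\pi_\infty(|x|>2s)\le1/4$. Borell's lemma yields $m(\infty)\le Cs^2=\widetilde O(d)$. ∎

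*Proof of Theorem 1.1.* Run Algorithm 1. Apply Proposition 3.2(2) with $D=\widetilde O(\sqrt d)$, and divide the result by $|\det T|$. This uses $\widetilde O(d^{3/2}/\varepsilon)$ queries and succeeds with probability at least $4/5$. ∎

## 7 A joint lower bound in dimension and accuracy

*Proof of Theorem 1.3.* We work inside the unit ball $B$ and rescale by $\sqrt d$ at the end. Let $p=C_1\varepsilon$ for a large constant $C_1$. Define $b$ by $\Pr[|\mathcal N(0,1)|>b]=p$, so that $2\le b=O(\sqrt{\log d})$ when $\varepsilon_0$ is small. For independent Gaussians $g_i$ and a small constant $c_1$, put
$$K_j=B\cap\bigcap_{i\le j}\{x:|\langle g_i,x\rangle|\le b\},\qquad n=\Big\lfloor\frac{c_1d}{p\,b^4\log d}\Big\rfloor.$$
With probability $1-o(1)$, all $|g_i|\le2\sqrt d$. On this event, every $K_j$ contains $B(0,1/\sqrt d)$, as promised.

*The volume gap.* Let $\alpha_j$ be the fraction of $K_{j-1}$ removed by the $j$th slab. Each point is removed with probability at most $p$, so $\mathbb E\alpha_j\le p$. The marginals of $K_{j-1}$ are even and unimodal on $[-1,1]$. On the preceding event, this gives $1-\alpha_j\ge1/\sqrt d$, and hence $-\log(1-\alpha_j)\le C\alpha_j\log d$. By Markov's inequality, with probability at least $0.9$,
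$$\operatorname{vol}(K_{n-1})\ge e^{-d/4b^4}\operatorname{vol}(B).$$

Condition on such a body, and let $x,x'$ be independent uniform points in it. Concentration in $B$ shows that, except with probability $o(p^2)$, we have $|x|\ge1-b^{-2}$ and $|\langle x,x'\rangle|\le b^{-2}|x||x'|$. For such points, the last slab removes $x$ with probability at least $cp$.

It removes both points with probability at most $Cp^2$. Indeed, two standard normals with correlation at most $b^{-2}$ in absolute value have joint density at most $C\exp\big(-(t^2+t'^2)/2(1+b^{-2})\big)$. Thus $\mathbb E\alpha_n\ge cp$ and $\mathbb E\alpha_n^2\le Cp^2$. By Paley–Zygmund and the choice of $C_1$, the following holds with constant probability: $K_{n-1}$ and $K_n$ both satisfy the promise, and $\alpha_n\ge3\varepsilon$. No estimate is then correct for both bodies.

*Indistinguishability.* We use the adversary argument of [Amb02]. Fix a query point $x$. Given $g_1,\dots,g_{n-1}$, it lies in $K_{n-1}\setminus K_n$ with probability at most $p$. Given the unordered set $\{g_1,\dots,g_n\}$, the probability is at most $1/n$, because the last slab must be the only one that $x$ violates.

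Let $a_x$ and $a'_x$ be the norms of the components querying $x$ in the runs on $K_{n-1}$ and $K_n$. One query changes the expected inner product of the two states by at most
$$2\,\mathbb E\sum_xa_xa_x'\,\mathbf 1_{x\in K_{n-1}\setminus K_n}\le2\sqrt{p/n},$$
by Cauchy–Schwarz. The expected inner product starts at one, and its real part must decrease by a constant. The number of queries is therefore
$$\Omega\big(\sqrt{n/p}\big)=\Omega\Big(\frac{\sqrt d}{\varepsilon\log^{3/2}d}\Big).\qquad∎$$
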